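# ADABOOST WITHOUT EARLY STOPPING IN A RANDOM FEATURE MODEL: DIFFUSION LIMIT, WEIGHTS AND MARGINS

Claude

*Autonomous unpublished manuscript*

Boosting is well understood when it is stopped early, and when its steps are so small that it maximizes the margin. The original AdaBoost algorithm, run long after it has fitted noisy labels, belongs to neither case.

This paper determines the asymptotic trajectory of AdaBoost, with any shrinkage factor $\nu\in(0,1]$, in a random feature model. The label depends noisily on a finitely valued predictor. For sample size $m$, the base class also contains $\exp(m^{\beta+o(1)})$ independent irrelevant binary features, $1/2<\beta<1$, which enter with nonnegative coefficients. We prove that the example weights follow a nonlinear diffusion, and that they settle to explicit gamma distributions which persist for $\exp(m^\rho)$ rounds, for some $\rho>0$.

Three consequences hold over this horizon. The normalized margin settles at $\sqrt{1-\nu/2}$ times the maximum, which is $1/\sqrt2$ for the original algorithm. The rescaled vote converges to $E(Y\mid X)$. If the labels are not pure noise, the test error falls to the Bayes error, rises, and then returns to it at an explicit exponential rate, which continues to hold after the training error has vanished.

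**1. Introduction.** AdaBoost [9] minimizes the empirical exponential loss greedily. Zhang and Yu [26] proved two kinds of results for such procedures. If the total step-size grows slowly with the sample size, boosting is consistent (see also [1]). If the data are separable and the individual steps tend to zero, boosting maximizes the $L_1$-margin. Their simulations concern much of what lies between these results: the shape of the error curve, the role of the total step-size, and the slowness of overfitting.

The best known puzzles about AdaBoost arise with large steps and long runs.

The first concerns the test error. It can keep decreasing after the training error is zero [20], and long runs can be beneficial even with noisy labels [14, 25].

The second concerns the margin. With shrinkage $\nu$, AdaBoost eventually attains at least the fraction $1-\nu/2$ of the maximum margin [17, 23], and there are specially constructed samples on which it misses the maximum [19]. Neither fact says what happens on a typical sample.

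The third concerns the weights. Breiman [2] conjectured that, although they are generated deterministically, they come to behave like random draws from a stationary distribution, so that AdaBoost imitates a random forest. Stable distributions for the weights of hard examples were observed in [3]. Rigorous work has mostly studied cycling on a fixed sample [19, 24].

We answer the three questions in one model, in which the base class is rich enough to correlate with any weighting of the sample. Its irrelevant part consists of independent features, in the spirit of the random energy model [6]. The algorithm uses exhaustive search, and has no subsampling, penalty or stopping rule.

The mechanism is simple. The winning irrelevant feature looks like a vector of independent signs, slightly biased toward the heavily weighted examples. The bias gives each training margin a restoring drift, and the signs give it a Brownian fluctuation. The shrinkage factor sets the ratio of the two, and thus acts as a temperature.

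The closest earlier work is that of Liang and Sur [13], who find the exact margin and test error of the maximum $L_1$-margin classifier when the dimension is proportional to the sample size. Rates for this classifier are given in [4, 21]. These results describe the end point of boosting with vanishing steps. Least squares boosting in high dimensions is studied in [22], and the preprint [27] treats, among other things, matching pursuit with signal and noise columns. Deterministic small-step limits for randomized trees are constructed in [7]. That overparameterized classifiers can behave like least squares estimators is known from [15]. Our diffusion is a self-consistent form of the stochastic logistic equation, whose gamma equilibrium is classical [5]. To our knowledge, the diffusion limit for AdaBoost, the law of its weights and the ratio $\sqrt{1-\nu/2}$ are new.

The model is stylized. Our theorems do not cover trees of a fixed size, or infinitely many rounds on a fixed sample.

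Section 2 defines the procedure and Section 3 states the results. Section 4 analyzes the limiting equation, a single round, and a long sequence of rounds. Section 5 combines these analyses. Two proofs concerning the limiting equation are deferred to the Appendix.

**2. The boosting procedure.** Let $(U_i,Y_i)$, $i\le m$, be a sample with $Y_i=\pm1$, and let $S$ be a finite set of $\pm1$-valued functions. We write $\hat E$ for the average over the sample and $\hat Q(f)=\hat E\exp(-Yf(U))$.

ALGORITHM 2.1 (AdaBoost with shrinkage $\nu\in(0,1]$).

> Let $f_0=0$.
> **for** $k=0,1,2,\dots$
> Let $w_{k,i}=\exp(-Y_if_k(U_i))/\hat Q(f_k)$.
> Find $g_k\in S$ with the largest *edge* $\gamma_k=\hat E[w_kYg_k(U)]$.
> Let $f_{k+1}=f_k+\nu\,\mathrm{artanh}(\gamma_k)\,g_k$.
> **end**

Ties are broken by a fixed ordering of $S$. The case $\nu=1$ is the original algorithm, and $\nu<1$ is the shrinkage advocated in [10]. The weights are normalized to have average one.

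The *total step-size* is $s_k=\nu\sum_{j<k}\mathrm{artanh}\,\gamma_j$, and the *margin* of $f_k$ is $\min_iY_if_k(U_i)/s_k$. By the minimax theorem, the largest margin of a convex combination of members of $S$ is

$$\gamma^*=\min_{w\ge0,\ \hat Ew=1}\ \max_{g\in S}\hat E[wYg(U)].$$

Finally, $L(f)$ is the probability that the sign of $f$ misclassifies a new observation, with $\mathrm{sign}(0)=1$, and $L^*$ is the Bayes error.

**3. Assumptions and main statistical results.**

3.1. *Assumptions.* The observations are i.i.d. copies of $(U,Y)$, where $U=(X,Z^1,\dots,Z^p)$.

ASSUMPTION 3.1. The law of $(X,Y)$ does not depend on $m$. The predictor $X$ takes finitely many values, each with positive probability, and $\eta(x)=P(Y=1\mid X=x)\in(0,1)$. The $Z^j$ are independent uniform signs, independent of $(X,Y)$.

ASSUMPTION 3.2. $S=S_0\cup\{Z^1,\dots,Z^p\}$, where $S_0$ is a fixed set of $\pm1$-valued functions of $X$ that is closed under negation and spans all functions of $X$. Moreover, $\log p=m^{\beta+o(1)}$ for some $\beta\in(1/2,1)$.

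The negations $-Z^j$ are not in $S$; see Remark 5.1. The scales of the edge and of time are

$$\kappa=\sqrt{2\log p/m},\qquad h=\nu\kappa^2 .$$

We call $a=(x,y)$ a *type* and write $\pi_a$ for its probability.

3.2. *The limiting equation.* Let $\xi$ be a random variable defined jointly with $(X,Y)$. It represents the part of a training margin that is due to the irrelevant features. Put $N_a=E[e^{-\xi};(X,Y)=a]$. The minimizer and the minimum of $F\mapsto E\exp(-YF(X)-\xi)$ are

$$F(x)=\tfrac12\log(N_{x,1}/N_{x,-1}),\qquad Q=2\sum_x\sqrt{N_{x,1}N_{x,-1}}.$$

Define

$$K_a=-yF(x)-\log Q,\qquad W=\exp(K_{(X,Y)}-\xi),\qquad V=EW^2. \tag{1}$$

The weight $W$ is *balanced*, meaning that $EW=1$ and $E[WY\mid X]=0$. Our limiting equation is

$$d\xi_\tau=W_\tau\,d\tau+\sqrt{\nu V_\tau}\,dB_\tau,\qquad \xi_0=0. \tag{2}$$

Here $B$ is a Brownian motion independent of $(X,Y)$, and $F_\tau,Q_\tau,W_\tau,V_\tau$ are computed from the law of $(X,Y,\xi_\tau)$. Lemma 4.1 shows that (2) has a unique solution.

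To describe its equilibrium, let $\bar F=2\eta-1$ and

$$\bar V=\frac1{E[1-\bar F(X)^2]},\qquad \bar w_a=\bar V\,(1-y\bar F(x)),\qquad \theta=\frac{2-\nu}{\nu\bar V}.$$

Given the type $a$, let $W_\infty$ have the gamma distribution with shape $\theta\bar w_a$ and rate $\theta$. The weight $\bar w$ is balanced, and $E[\bar wW]=\bar V$ for every balanced $W$. Hence

$$V_\infty=EW_\infty^2=\bar V+1/\theta=\bar V/(1-\nu/2).$$

3.3. *Main statistical results.* All limits are in probability as $m\to\infty$, and $k$ depends on $m$. The first theorem describes the period during which the noise is being fitted.

THEOREM 3.1. *Under Assumptions 3.1 and 3.2, let $hk\to\tau\in(0,\infty)$. Then the empirical law of $(X_i,Y_i,w_{k,i})$ converges weakly to the law of $(X,Y,W_\tau)$. Moreover, $\hat Q(f_k)\to Q_\tau$, $\kappa s_k\to\int_0^\tau\sqrt{V_t}\,dt$, and*

$$L(f_k)\to\mathcal L(\tau)=E\,\Phi\Big(-YF_\tau(X)\Big/\Big(\nu\int_0^\tau V_t\,dt\Big)^{1/2}\Big),$$

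*where $\Phi$ is the standard normal distribution function.*

The second theorem describes long runs. Its horizon exceeds every power of $m$.

THEOREM 3.2. *Under Assumptions 3.1 and 3.2, $\gamma^*/\kappa\to\sqrt{\bar V}$. There is a $\rho>0$, depending only on $\beta$, such that the following hold whenever $\kappa^2k\to\infty$ and $k\le\exp(m^\rho)$.*

(i) *The empirical law of $(X_i,Y_i,w_{k,i})$ converges weakly to the law of $(X,Y,W_\infty)$.*

(ii) *We have*

$$-\log\hat Q(f_k)=(1+o(1))\,\nu\gamma^{*2}k,\qquad s_k=(1+o(1))\frac{\nu\gamma^*k}{\sqrt{1-\nu/2}}.$$

*If also $\kappa^2k/\log m\to\infty$, then*

$$\frac{\min_iY_if_k(U_i)}{s_k\,\gamma^*}\to\sqrt{1-\nu/2}.$$

(iii) *The $L_2$ distance, under the law of a new observation, between $f_k(U)/(\nu\gamma^{*2}k)$ and $2\eta(X)-1$ tends to zero. In particular, $L(f_k)\to L^*$.*

(iv) *If $\eta\not\equiv1/2$ and $\Delta$ is the smallest nonzero value of $|2\eta-1|$, then*

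$$L(f_k)-L^*=\exp\Big\{-(1+o(1))\,\frac{2-\nu}{4}\,\Delta^2\gamma^{*2}k\Big\}.$$

REMARK 3.1. For $\nu=1$ and $\eta\equiv1/2$, the weights in (i) are standard exponential. This is also the limiting empirical law of the weights of the Bayesian bootstrap [18]. Part (i) gives a precise form, in this model, to the stationary distribution anticipated by Breiman.

REMARK 3.2. Suppose that $\eta\not\equiv1/2$. Since $F_0$ is half the log-odds, $\mathcal L(0+)=L^*$. Since $0<\Phi<1$, we have $\mathcal L(\tau)>L^*$ for every $\tau>0$. Together with (iii), this shows that the test error descends twice. During the first descent AdaBoost estimates half the log-odds, as in [11]. During the second it estimates a multiple of $2\eta-1$. By (ii), the training error is zero once $k\ge(1+\varepsilon)\log m/(\nu\gamma^{*2})$, and the decay in (iv) continues far beyond that point.

REMARK 3.3. The Rademacher complexity of $S$ has order $\kappa$. Bounds of the kind proved in [26] therefore require $\kappa s_k\to0$, which corresponds to $\tau=0$. For long runs, the total step-size does not determine the performance: the exponent in (iv) is asymptotic to $-(1-\nu/2)^{3/2}\Delta^2\gamma^*s_k/(2\nu)$. A smaller $\nu$ gives a better exponent even for the same number of rounds.

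**4. Preparatory results.** Positive constants $c,C$ may depend on $\nu$, $\beta$, $S_0$ and the law of $(X,Y)$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the rounds considered. Since $\beta>1/2$, we can fix $q\in(3,4]$ and $\delta,\rho>0$ with

$$(q+1)(1-\beta+4\delta)<2,\qquad 4\rho<\min\{\delta,\ (q-3)(1-\beta)/2\}. \tag{3}$$

In particular, $m^{\delta-1/2}\le\kappa^2m^{-2\delta}$ for large $m$.

4.1. *Analysis of the limiting equation.* The two lemmas of this section are proved in the Appendix.

LEMMA 4.1. *Equation (2) has a unique solution on $[0,\infty)$ with continuous $K_a$ and $V$. As $\tau\to\infty$, the law of $W_\tau$ given each type converges to that of $W_\infty$, together with all positive moments.*

AdaBoost will satisfy (2) only approximately, so we need a stability result that is uniform in time.

DEFINITION 4.1. An *$\varepsilon$-solution* on $[0,T]$ is a process with $\xi_0=0$ and

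$$d\xi_t=\lambda_a(t)W_t\,dt+\sigma(t)\,dB_t\qquad\text{on type }a.$$

Here $W_t$ and $V_t$ are given by (1), and $\lambda_a,\sigma$ are positive, deterministic and piecewise continuous, with $|\log\lambda_a|\le\varepsilon$ and $|\sigma^2-\nu V_t|\le\varepsilon$.

LEMMA 4.2. *There are $\varepsilon_0\in(0,\nu/2)$, $s_0>0$ and $t_0$ such that every $\varepsilon_0$-solution satisfies*

$$E[W_t\mid a]\ge c,\qquad EW_t^r\le C_r\ \ (r\ge-s_0),\qquad |\dot K_a(t)|\le C,$$

*and $\dot K_a(t)\ge c$ for $t\ge t_0$. The constants do not depend on $T$.*

*Consider $\varepsilon_n$-solutions with $\varepsilon_n\to0$. On bounded intervals, their $K_a$ and $V$ converge uniformly to those of (2), and their laws converge to those of (2). Along times tending to infinity, the law of $(X,Y,W_t)$ tends to that of $(X,Y,W_\infty)$, $V_t\to V_\infty$ and $\dot K_a(t)\to\bar w_a$.*

Once its coefficients are known, an $\varepsilon$-solution is explicit. Differentiating $\exp(\xi_t-\int_0^t\sigma\,dB)$ gives, for $t\le T$,

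$$W_T=W_t\,G_{t,T}\,J_{t,T}, \tag{4}$$

where

$$G_{t,T}=e^{K_a(T)-K_a(t)-\int_t^T\sigma dB},\qquad J_{t,T}=\Big(1+W_t\int_t^T\lambda_aG_{t,r}\,dr\Big)^{-1}=e^{-\int_t^T\lambda_aW_r\,dr}.$$

With the coefficients held fixed, $J_{t,T}=\partial\xi_T/\partial\xi_t$. If $T-t\ge1$, Jensen's inequality gives a bound that does not involve $W_t$:

$$W_T\le W_{t,T}^*:=\frac{G_{t,T}}{\int_t^T\lambda_aG_{t,r}\,dr}\le e^{\varepsilon}\int_{T-1}^TG_{r,T}\,dr. \tag{5}$$

4.2. *One-step analysis.* We condition on the types of the examples. We assume that their frequencies satisfy $|\hat\pi_a-\pi_a|\le m^{-1/3}$, which has probability tending to one. The *columns* $(Y_iZ_i^j)_{i\le m}$ are then independent and uniform on $\{\pm1\}^m$.

Fix a large constant $M$, to be chosen in Section 5.1. A positive vector $w$ is *regular* if $\hat Ew=1$ and $\hat Ew^3\le M$. Let $d(z)=z\tanh z-\log\cosh z$, which increases from $0$ to $\log2$ on $[0,\infty)$. The *tilt* of $w$ is the positive multiple $\zeta$ of $w$ such that

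$$\sum_id(\zeta_i)=D:=\log p-4\log m.$$

Since $|d(z)-z^2/2|\le Cz^3$, for regular $w$ we have

$$\zeta=(1+o(1))\,\kappa w/(\hat Ew^2)^{1/2},\qquad \hat E[w\tanh\zeta]=(1+o(1))\,\kappa(\hat Ew^2)^{1/2}. \tag{6}$$

Let $P_\zeta$ be the law of independent signs with means $\tanh\zeta_i$. Thus $P_\zeta(g)=2^{-m}e^{\ell(g)}$, where $\ell(g)=\sum_i(\zeta_ig_i-\log\cosh\zeta_i)$. Note that

$$\hat E[wg]\ge\hat E[w\tanh\zeta]\quad\Longleftrightarrow\quad\ell(g)\ge D. \tag{7}$$

LEMMA 4.3. *With probability tending to one, every half-space that contains at least a fraction $m^3/p$ of $\{\pm1\}^m$ contains a column. On this event, for every regular $w$, some column satisfies (7).*

PROOF. Half-spaces cut out at most $2^{m^2}$ subsets of the cube. Each subset of the stated size is missed by all columns with probability at most $e^{-m^3}$. This proves the first claim.

Under $P_\zeta$, the sum $\ell$ has mean $D$ and variance $(1+o(1))m\kappa^2$. The absolute third central moments of its terms add up to $O(m\kappa^3)$. By the Berry–Esseen theorem,

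$$P_\zeta(D\le\ell\le D+1)\ge c/(\kappa\sqrt m)-C/\sqrt m\ge1/\sqrt m.$$

The half-space (7) therefore has uniform measure at least $e^{-D-1}/\sqrt m\ge m^3/p$. □

A round is a *signal round* if it selects a member of $S_0$, and a *noise round* otherwise. We number the noise rounds $l=0,1,\dots$. We write $g^l$, $\alpha_l$, $w^l$ and $\zeta^l$ for the column, step-size, weight vector and tilt of noise round $l$.

The *history* records the classifiers selected so far, together with their columns. We call it *proper* if

- all of its rounds had regular weights and an edge of at least $\hat E[w\tanh\zeta]$;
- no $Z^j$ was selected twice;
- there were never $m$ consecutive signal rounds.

The next lemma replaces exhaustive search by sampling from the tilt.

LEMMA 4.4. *Condition on a proper history ending with noise round $l-1$, or on the empty history if $l=0$, where $l\le\exp(m^\rho)$. For $n<m$, let $\zeta$ be the tilt that would result from $n$ further signal rounds. Then, for every $g$, the conditional probability that noise round $l$ follows exactly $n$ signal rounds, keeps the history proper and has $g^l=g$ is at most $2m^4P_\zeta(g)$.*

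PROOF. The outcomes of further signal rounds are determined by the history, so $\zeta$ is well defined. The only information about an unused column is that it lost in every past round. The unused columns are therefore conditionally independent, and each is uniform on a subset of the cube.

All past edges are at least $\kappa/2$. By Hoeffding's inequality, the complement of each subset has measure at most $m\exp(m^\rho-cm\kappa^2)\le1/2$. So the probability that some unused column equals $g$ is at most $2p2^{-m}$. Properness requires (7), and in that case $p2^{-m}\le pe^{-D}P_\zeta(g)=m^4P_\zeta(g)$. □

Let $1_a$ be the indicator of type $a$. Put $\bar\alpha_l=\nu\,\mathrm{artanh}\,\hat E[w^l\tanh\zeta^l]$ and $n_0=\lceil\kappa^{-2}\log^2m\rceil$. Let $s\in(0,s_0]$ be a sufficiently small constant.

COROLLARY 4.1. *With probability tending to one, the following hold for every $l\le\exp(m^\rho)$ such that the history through noise round $l$ is proper.*

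(a) *We have $|\hat E[b(g^l-\tanh\zeta^l)]|\le m^{\delta-1/2}(\hat Eb^2)^{1/2}$ for each of the vectors*

$$b=1_aw^l,\qquad 1_a(w^l)^q,\qquad e\,1_a1(w^l\ge z),$$

*where $z\ge0$ and $e\in\{1,g^0,\dots,g^{l-1}\}$.*

(b) *We have $g_i^l=1$ whenever $\zeta_i^l\ge m^{2\delta}$.*

(c) *Let $H=2^nm^{2\rho}$ for an integer $n\ge0$. For every set $I$ of $n_0$ examples and all indices $l_i\le l$ with $h(l+1-l_i)\le2H$,*

$$\sum_{i\in I}\sum_{r=l_i}^l\big\{s\bar\alpha_r(g_i^r-\tanh\zeta_i^r)-s^2\bar\alpha_r^2/2\big\}\le n_0H/\sqrt{\log m}.$$

PROOF. Under the tilt, each inequality in (a) fails with probability at most $2\exp(-m^{2\delta}/2)$, and (b) fails with probability at most $m\exp(-2m^{2\delta})$. Lemma 4.4, summed over the number of signal rounds, multiplies these bounds by at most $m^6$. There are at most $Cm\exp(2m^\rho)$ cases, so a union bound proves (a) and (b).

For (c), the exponential of the contribution of one round has mean at most one under the tilt, by Hoeffding's lemma. Applying Lemma 4.4 once for each round, we find that a given case fails with probability at most

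$$m^{12H/h}\exp(-n_0H/\sqrt{\log m}).$$

For each $H$ there are at most $\exp(3n_0m^\rho)$ cases. Both $12H\log m/h$ and $3n_0m^\rho$ are $o(n_0H/\sqrt{\log m})$. The sum of the failure probabilities therefore tends to zero. □

4.3. *Multistep analysis.* From now on we work on the events of Lemma 4.3 and Corollary 4.1, and the run of the algorithm is fixed. Let $t_l=lh$ and $\xi^l=\sum_{r<l}\alpha_rg^r$.

The number $\alpha_r\zeta_i^r\exp(\xi_i^r)/h$ depends on $i$ only through its type $a$; call it $A_{r,a}$. We associate with the run a *companion process*, driven by an auxiliary Brownian motion:

$$d\xi_t=A_{r,a}e^{-\xi_t}dt+(\alpha_r/\sqrt h)\,dB_t\quad\text{for }t_r\le t<t_{r+1},\qquad\xi_0=0.$$

Below, $E$, $K_a$, $W$ and $V$ refer to this process. For an example $i$ of type $a$, put $v_i^r=\exp(K_a(t_r)-\xi_i^r)$. We shall prove the following statement by induction.

> $(\mathrm H_l)$ The history through noise round $l-1$ is proper, and the companion process is an $\varepsilon_0$-solution on $[0,t_l]$.

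Under $(\mathrm H_l)$, for $r<l$, the ratios $\alpha_r/\kappa$ and $\zeta_i^r/(\kappa v_i^r)$ lie between positive constants. We first control the very heavy and the very light examples.

LEMMA 4.5. *Under $(\mathrm H_l)$, for every $r\le l$,*

$$\hat E(v^r)^q\le C,\qquad \hat E\,1\{v^r<\exp(-m^{2\rho})\}\le\kappa^2.$$

PROOF. We have $v^{r+1}=v^r\exp(O(\kappa^2)-\alpha_rg^r)$. By Corollary 4.1(b), a weight above $Cm^{2\delta}/\kappa$ must decrease. Thus $\max_iv_i^r\le Cm^{2\delta}/\kappa$ for all $r$.

Write $v=v^r$, $M_r=\hat Ev^q$ and $P_r=\hat E[v^q\tanh\zeta^r]/\kappa$. Since $\tanh\zeta^r\ge c\min(\kappa v,1)\ge c\kappa vm^{-2\delta}$,

$$\hat Ev^{2q}\le C(m^{2\delta}/\kappa)^{q-1}m^{2\delta}P_r.$$

By Corollary 4.1(a) and (3), $\hat E[v^qg^r]\ge\kappa P_r-o(\kappa)\sqrt{P_r}$. Using $e^{-q\alpha g}=\cosh q\alpha-g\sinh q\alpha$, we obtain

$$M_{r+1}\le(1+C\kappa^2)M_r-c\kappa^2P_r+C\kappa^2.$$

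For each constant $R$ and large $m$, we have $P_r\ge cR(M_r-R^q)$. A large $R$ gives $M_{r+1}\le(1-\kappa^2)M_r+C\kappa^2$, which proves the first claim.

Next let $u=-\log v$, and let $u_*$ be a large constant that exceeds every $u_i^0$. Suppose that $u_i^r>m^{2\rho}$. Let $l_i<r$ be the last index at which $u_i\le u_*$, and put $T_i=t_r-t_{l_i}$. By Corollary 4.1(a), $\alpha_n-\bar\alpha_n=o(h)$. Hence the inner sum in Corollary 4.1(c), taken from $l_i$ to $r-1$, is at least

$$s(u_i^r-u_i^{l_i})+s\{K_a(t_r)-K_a(t_{l_i})\}-sT_i\{Ce^{-u_*}+Cs+o(1)\}.$$

By Lemma 4.2 this is at least $c(m^{2\rho}+T_i)$, if $u_*$ is large and $s$ is small.

Consequently, for each $H$, fewer than $n_0$ such examples have $m^{2\rho}+T_i\in[H,2H)$. There are $O(m^\rho)$ relevant values of $H$, and $m^\rho n_0=o(m\kappa^2)$ by (3). □

The next lemma compares the sample with the companion process. It also shows that a feature which has been used cannot compete with the best unused one.

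LEMMA 4.6. *Assume $(\mathrm H_l)$ and let $T=t_l$.*

(a) *If $\psi$ is the identity, or a fixed smooth function with compact support in $(0,\infty)$, then*

$$\hat E[1_a\psi(v^l)]=\hat\pi_aE[\psi(W_T)\mid a]+o(\kappa).$$

(b) *For every $j<l$, we have $|\hat E[1_ag^jv^l]|\le C\kappa$ and $\hat E[g^jv^l]\le\kappa(\sqrt{V_T}-c)$.*

PROOF. *Step 1: the backward function.* On type $a$ define

$$\phi_r(z)=E[\psi(W_T)\mid\xi_{t_r}=z],\qquad \omega_r(z)=E[W_TJ_{t_r,T}\mid\xi_{t_r}=z],$$

and write $v=\exp(K_a(t_r)-z)$. By (4), $\partial_zW_T=-W_TJ$ and $\partial_zJ=J(1-J)$. So the derivatives of $\phi_r$ of orders one to four are bounded by $C\omega_r$. Also, $\phi_r$ and $\omega_r$ vanish at $z=+\infty$.

If $T-t_r\le1$, then $|\phi_r|+\omega_r\le Cv$. If $T-t_r\ge1$, then (5) gives $|\phi_r|+\omega_r\le C$ and $\int\omega_r\,dz=E[W^*_{t_r,T}\mid a]\le C$. In both cases,

$$|\phi_r|+\omega_r\le C(1+v),\qquad\int\omega_r\min(1,v^{-3/2})\,dz\le C. \tag{8}$$

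Let $e\in\{1,g^0,\dots,g^{r-1}\}$, and let $\chi$ be $\phi_{r+1}$ or one of its first three derivatives. Write $\chi(\xi)=-\int\chi'(z)1(\xi\le z)\,dz$. Within a type, $\{\xi^r\le z\}$ is a level set of $w^r$. By Lemma 4.5, its frequency is at most $C\min(1,v^{-3})$. Corollary 4.1(a) and (8) therefore give

$$|\hat E[e1_a\chi(\xi^r)(g^r-\tanh\zeta^r)]|\le Cm^{\delta-1/2}. \tag{9}$$

This holds even though $\chi$ depends on later rounds, because Corollary 4.1(a) covers all level sets.

*Step 2: one round.* Write $\phi=\phi_{r+1}$. Expand $\phi(\xi^r+\alpha_rg^r)$ with a fourth-order remainder, and use $(g^r)^2=1$. In the terms of orders one and three, replace $g^r$ by $\tanh\zeta^r$ using (9). Since $|\tanh z-z|\le z^{q-1}$ for $z\ge0$, (8) and Lemma 4.5 yield

$$\hat E[e1_a\phi(\xi^{r+1})]=\hat E\big[e1_a(\phi+\alpha_r\zeta^r\phi'+\tfrac12\alpha_r^2\phi'')(\xi^r)\big]+O(\kappa m^{\delta-1/2}+\kappa^q).$$

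The expression in parentheses equals $\phi+h\mathcal A\phi$, where $\mathcal A$ is the generator of the companion process on $[t_r,t_{r+1})$. Since $|\mathcal A^2\phi|\le C(1+v)^3$, two applications of Dynkin's formula give $\phi_r=\phi+h\mathcal A\phi+O(h^2(1+v)^3)$. By (3),

$$\hat E[e1_a\phi_{r+1}(\xi^{r+1})]-\hat E[e1_a\phi_r(\xi^r)]=O(\kappa^3m^{-4\rho}). \tag{10}$$

Over at most $n_1=\lfloor m^{3\rho}/h\rfloor$ rounds, these errors add up to $o(\kappa)$. Taking $e=1$ proves (a) for $l\le n_1$.

*Step 3: loss of memory.* Let $l>n_1$, $r=l-n_1$ and $t=t_r$. By (4) and (5),

$$0\le W^*_{t,T}-W_T=W^*_{t,T}J_{t,T}\le W^*_{t,T}\Big(W_t\int_{T-1}^T\lambda_aG_{t,t'}\,dt'\Big)^{-s}.$$

Since $\dot K_a\ge c$ after time $t_0$ and $s$ is small, $EG_{t,t'}^{-2s}\le Ce^{-c(t'-t)}$. By the Cauchy–Schwarz and Jensen inequalities, $\phi_r$ is within $C\exp(sm^{2\rho}-cm^{3\rho})$ of a constant on the set $\{v\ge\exp(-m^{2\rho})\}$.

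The function $\phi_r$ is bounded. The complement of this set has measure $O(\kappa^2)$ in the sample, by Lemma 4.5, and under the companion process, by Lemma 4.2. Hence

$$\hat E\big[1_a\,|\phi_r(\xi^r)-E[\psi(W_T)\mid a]|\big]=O(\kappa^2). \tag{11}$$

Together with (10), this proves (a).

We record a consequence. By (a), tightness and the bounds on the $q$th moments, sample averages differ from companion expectations by $o(1)$. This is uniform over locally equi-Lipschitz families of functions of $(a,\log v)$ that are bounded by $C(1+v)^2$.

*Step 4: used features.* Take $\psi$ to be the identity and $e=g^j$. Suppose first that $j+1\ge l-n_1$, and put $\phi=\phi_{j+1}$. Apply (10) back to round $j+1$. Then use

$$g^j\phi(\xi^j+\alpha_jg^j)=g^j\phi(\xi^j)+\alpha_j\phi'(\xi^j)+O(\kappa^2(1+v^j))$$

and (9). This gives

$$\hat E[1_ag^jv^l]=\hat E[1_a\zeta^j\phi(\xi^j)]+\alpha_j\hat E[1_a\phi'(\xi^j)]+o(\kappa). \tag{12}$$

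If $j+1<l-n_1$, then (10), (11) and Corollary 4.1(a) give (12) with $\phi$ equal to the constant $E[W_T\mid a]$. In both cases the first claim of (b) follows from (8).

Sum (12) over the types. By (6), $\hat E(\zeta^j)^2=(1+o(1))\kappa^2$. The Cauchy–Schwarz inequality and the consequence recorded above give

$$\hat E[g^jv^l]\le\kappa(E\phi^2)^{1/2}+\alpha_jE\phi'+o(\kappa),$$

where $\phi$ and $\phi'$ are evaluated at $\xi_{t_{j+1}}$. Here $\phi'\le0$. Also $E\phi^2\le V_T$, because $\phi$ is a conditional expectation of $W_T$.

It remains to gain a constant. For $T-1\le t\le T$, Jensen's inequality under the probability $W_T\,dP$ gives

$$E[W_TJ_{t,T}]\ge\exp\Big(-E\Big[W_T\int_t^T\lambda_aW_r\,dr\Big]\Big)\ge c.$$

If $T-t_{j+1}\le1$, this says that $E\phi'\le-c$. Otherwise, $B_T-B_{T-1}$ is orthogonal to $\phi$, and Gaussian integration by parts gives

$$E[W_T(B_T-B_{T-1})]=-\int_{T-1}^T\sigma(t)E[W_TJ_{t,T}]\,dt\le-c.$$

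Bessel's inequality then yields $E\phi^2\le V_T-c^2$. Either bound proves (b). □

**5. The trajectory, the margin and the test error.** We now combine the results of Section 4.

5.1. *Closing the induction.*

LEMMA 5.1. *For large $m$, $(\mathrm H_{l+1})$ holds for every $l\le\exp(m^\rho)$, and the companion process is an $o(1)$-solution. If the first $k$ rounds contain exactly $l\ge1$ noise rounds, then $w_k=(1+o(1))v^l$. Among these rounds there are $O(\log m+\kappa l)$ signal rounds, and their total step-size is $O(1+\kappa^2l)$.*

PROOF. For a weight vector $w$, let $\mu_a=\hat E[1_aw]$ and

$$\Psi=-\log\Big\{1-\sum_x(\sqrt{\mu_{x,1}}-\sqrt{\mu_{x,-1}})^2\Big\}.$$

This is the largest reduction of $\log\hat Q$ that can be obtained by adding a function of $X$. A full step with edge $\gamma$ reduces $\log\hat Q$ by $-\frac12\log(1-\gamma^2)$. By convexity, a signal round therefore reduces $\Psi$ by at least $\nu\gamma^2/2$.

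We prove by induction that $(\mathrm H_l)$ holds and that $\Psi\le C$ just after noise round $l-1$. Both statements are true at the start, when $l=0$.

Assume that they hold for $l$. Up to and including the next noise round, the weights on each type are a multiple of $v^l$. By Lemma 4.6(a), $\hat E[1_av^l]\ge c$, so these multiples are bounded. By Lemma 4.5 the weights are regular, provided that $M$ was chosen large enough. For large $m$ the constants just used do not depend on $M$, so this choice is legitimate.

Lemma 4.3 now shows that all of these rounds have edges of at least $\hat E[w\tanh\zeta]\ge\kappa/2$. Hence noise round $l$ occurs after at most $C/\kappa^2<m$ signal rounds.

The winning edge in noise round $l$ is $O(\kappa)$. This follows from Lemma 4.6(b) if the winner has been used before, and from Corollary 4.1(a) and (6) if it has not. No member of $S_0$ has a larger edge. Since $S_0$ is symmetric and spans all functions of $X$,

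$$|\mu_{x,1}-\mu_{x,-1}|\le C\kappa. \tag{13}$$

The ratio $w^l/v^l$ is a constant times $\exp(-y\tilde F(x))$ for some function $\tilde F$. So the products $\mu_{x,1}\mu_{x,-1}$ are a common multiple of the corresponding products for $v^l$. By Lemma 4.6(a), $v^l$ is balanced up to $o(1)$, and its masses are bounded below. Together with (13), this gives

$$w^l=(1+o(1))v^l,\qquad\hat E(w^l)^2=V_{t_l}+o(1).$$

By Lemma 4.6(b), every used feature has edge at most $\kappa(\sqrt{V_{t_l}}-c/2)$. By Lemma 4.3, some feature has edge at least $\kappa(\sqrt{V_{t_l}}-o(1))$. The winner is therefore new, and the history remains proper. By Corollary 4.1(a) and (6),

$$\alpha_l=(1+o(1))\,\nu\kappa\sqrt{V_{t_l}},\qquad\alpha_l\zeta^l=(1+o(1))\,hv^l. \tag{14}$$

By Itô's formula and Lemma 4.2, the first two moments of $e^{-\xi_t}$ on each type change by a factor $1+o(1)$ during $[t_l,t_{l+1}]$. Thus (14) says that $\lambda_a=1+o(1)$ and $\sigma^2=\nu V_t+o(1)$ on this interval. This proves $(\mathrm H_{l+1})$.

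By (13), $\Psi=O(\kappa^2)$ before the noise round. Since $\hat E[1_aw^lg^l]=O(\kappa)$, the round changes each $\mu_a$ by $O(\kappa^2)$, and hence changes $\Psi$ by $O(\kappa^3)$. This completes the induction.

Each signal round reduces $\Psi$ by at least $c\kappa^2$. After the first noise round there are therefore $O(1+\kappa l)$ signal rounds in all, and $O(1)$ between two consecutive noise rounds. Each has edge $O(\sqrt\Psi)=O(\kappa)$. In particular, $w_k=(1+O(\kappa))w^l$.

Before the first noise round, $f_k$ is a function of $X$ with $\hat Q(f_k)\le1$, and so it is bounded. The masses $\mu_a$ are then bounded below, which gives $c\gamma_k^2\le\Psi\le C\gamma_k^2$ and $\gamma_k\le1-c$. Hence $\Psi$ decreases geometrically while remaining above $c\kappa^2$. This initial stretch has $O(\log m)$ rounds and total step-size $O(1)$. □

5.2. *The maximum margin.*

LEMMA 5.2. *We have $\gamma^*/\kappa\to\sqrt{\bar V}$ in probability.*

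PROOF. Fix $\varepsilon\in(0,1)$. For the upper bound, let $w$ be the version of $\bar w$ computed from the empirical law of $(X,Y)$. Every member of $S_0$ has edge zero, and $\hat Ew^2\to\bar V$. By Hoeffding's inequality and a union bound, with probability tending to one all columns have edges of at most $(1+\varepsilon)\kappa\sqrt{\bar V}$.

For the lower bound, take any $w\ge0$ with $\hat Ew=1$. We may assume that all edges in $S_0$ are at most $\kappa\sqrt{\bar V}$. Then $\hat E[wY\bar F(X)]=O(\kappa)$, so that $\hat E[w\bar w]=\bar V+o(1)$.

Consider $P_\zeta$ with $\zeta=(1-\varepsilon)\kappa\bar w/\sqrt{\bar V}$. Under this law, $\hat E[wg]$ has mean $(1-\varepsilon+o(1))\kappa\sqrt{\bar V}$. Its fourth central moment is at most a constant times its squared variance, so it is at least its mean with probability at least $c$. By Chebyshev's inequality, $\ell(g)\le(1-\varepsilon)\log p$ with probability tending to one.

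The half-space on which $\hat E[wg]$ is at least this mean thus has uniform measure at least $cp^{\varepsilon-1}\ge m^3/p$. By Lemma 4.3, it contains a column. □

5.3. *Proofs of the main results.* Suppose that the first $k$ rounds contain $l$ noise rounds. In both theorems $t_l=(1+o(1))hk$, by Lemma 5.1. We have

$$f_k(U)=\hat F(X)+\sum_{r<l}\alpha_rZ^{j_r}$$

with distinct indices $j_r$. Lemma 5.1 and (14) give

$$-y\hat F(x)-\log\hat Q(f_k)=K_a(t_l)+o(1), \tag{15}$$

$$\sum_{r<l}\alpha_r^2=(1+o(1))\,\nu\int_0^{t_l}V_t\,dt,\qquad\kappa s_k=(1+o(1))\int_0^{t_l}\sqrt{V_t}\,dt. \tag{16}$$

PROOF OF THEOREM 3.1. By Lemmas 5.1 and 4.2, the companion process converges to the solution of (2) on bounded intervals. The claim about the weights follows from Lemma 4.6(a). Equations (15) and (16) give the limits of $\hat Q(f_k)$ and $\kappa s_k$, and show that $\hat F\to F_\tau$.

At a new observation, $\sum_r\alpha_rZ^{j_r}$ is a weighted sum of independent signs, independent of $(X,Y)$. Its largest coefficient is $O(\kappa)$. The central limit theorem and (16) give the limit of $L(f_k)$. □

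PROOF OF THEOREM 3.2. The first assertion is Lemma 5.2. Now $t_l\to\infty$, so (i) follows from Lemmas 4.2, 4.6(a) and 5.1.

Lemma 4.2 also gives $K_a(t_l)/t_l\to\bar w_a=\bar V-y\bar V\bar F(x)$. Hence (15) and (16) yield

$$\frac{-\log\hat Q(f_k)}{t_l}\to\bar V,\quad\frac{\hat F}{t_l}\to\bar V\bar F,\quad\frac{\sum_r\alpha_r^2}{t_l}\to\nu V_\infty,\quad\frac{\kappa s_k}{t_l}\to\sqrt{V_\infty}. \tag{17}$$

Note that $\bar Vt_l=(1+o(1))\nu\gamma^{*2}k$. Part (ii) follows from (17) and

$$-\log\hat Q(f_k)-\log m\le\min_iY_if_k(U_i)\le-\log\hat Q(f_k).$$

Part (iii) holds because the irrelevant part of $f_k$ has standard deviation $O(\sqrt{t_l})$.

For (iv), we use Hoeffding's inequality and Kolmogorov's converse to it ([12], Lemma 8.1). Together they state that a weighted sum of independent signs with variance $b^2$ exceeds $z$ with probability $\exp\{-(1+o(1))z^2/(2b^2)\}$, provided that $z/b\to\infty$ and $z\max_r\alpha_r/b^2\to0$. Both conditions hold for $z=|\hat F(x)|$ when $\bar F(x)\ne0$. By (17), the prediction at such an $x$ differs from the Bayes rule with probability

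$$\exp\Big\{-(1+o(1))\frac{\bar V^2\bar F(x)^2t_l}{2\nu V_\infty}\Big\}=\exp\Big\{-(1+o(1))\frac{2-\nu}4\bar F(x)^2\gamma^{*2}k\Big\}.$$

Multiplying by $P(X=x)|\bar F(x)|$ and summing over $x$ proves (iv). □

REMARK 5.1. Both theorems remain true when the $-Z^j$ are added to $S$, provided that the solution of (2) satisfies $\nu^2V_t\le V_{t'}$ for all $t\le t'$. The bound in Lemma 4.4 is doubled, and the only new point is that the negation of a used feature cannot win.

To see this, sum (12) over the types. The first term is at least $c\kappa$, since $E[W_tW_T]\ge\exp(E\log W_t+E\log W_T)\ge c$. The second is at least $-(1+o(1))\nu\kappa\sqrt{V_{t_j}}$, since $J\le1$. The negation thus has edge at most $\kappa(\sqrt{V_T}-c/2)$. We have not determined for which $\eta$ and $\nu$ the proviso holds.

**6. Conclusion.** In a model with a finitely valued signal and very many independent irrelevant features, we have followed AdaBoost through the fitting of the noise and for superpolynomially many rounds afterward. Its weights, margin and test error are all governed by equation (2), in which the step-size acts as a temperature. As $\nu\to0$, the margin ratio tends to one, in agreement with [26]. At $\nu=1$ the algorithm misses the maximum margin by the factor $1/\sqrt2$, and it is nevertheless consistent over the whole range of Theorem 3.2.

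The condition $\beta>1/2$ makes the error in Corollary 4.1(a) smaller than $\kappa^2$, which lets us control the heaviest examples and every used feature individually. We expect the same limit for much smaller $p$, but have not proved it. Dependent base classes such as trees, and base classes closed under negation in general, also remain open.

## APPENDIX

**A.1. The entropy identity.** For an $\varepsilon$-solution, Itô's formula and (1) give

$$n_a:=\frac{d}{dt}\log N_a=\frac{\sigma^2}2-\lambda_a\frac{E[W^2\mid a]}{E[W\mid a]},\qquad\dot K_a=-n_a+\frac{n_{x,1}+n_{x,-1}}2-E[Wn_{(X,Y)}].$$

Let $\mathbf m(t)$ be the vector of the moments $E[W_t\mid a]$ and $E[W_t^2\mid a]$. For an exact solution, $\dot K_a=\Gamma_a(\mathbf m)$, where $\Gamma_a$ is continuous on the positive orthant. For an $\varepsilon$-solution there is an error $O(\varepsilon)$, uniformly on compact sets. At the equilibrium value $\mathbf m_\infty$ we have $n_a=\nu V_\infty/2-\bar w_a-1/\theta=-\bar w_a$, so that $\Gamma_a(\mathbf m_\infty)=\bar w_a$.

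For an exact solution, $u=-\log W$ satisfies

$$du=\{W-\Gamma_a(\mathbf m)\}\,dt+\sqrt{\nu V}\,dB,\qquad W\text{ balanced}. \tag{18}$$

The rest of this section applies to any solution of (18) with locally bounded $Eu^2$ and $V$.

Let $\Lambda=E[\bar wu]$. The first two terms of $\dot K_a$ form an odd function of $y$, and $\bar w$ is balanced. Hence $E[\bar w\Gamma]=(1-\nu/2)V$, and

$$\dot\Lambda=\bar V-(1-\nu/2)V. \tag{19}$$

By Jensen's inequality, $\Lambda\ge-E[\bar w\log\bar w]$.

Let $\varrho_a$ be the density of $u$ on type $a$. Let $\mathcal H$ be the relative entropy of the law of $(X,Y,u)$ with respect to the equilibrium. The equilibrium density is proportional to $\exp(-\theta\bar w_au-\theta e^{-u})$, so

$$\mathcal H=E\log\varrho_a(u)+\theta\Lambda+\text{constant}.$$

By Girsanov's theorem, removing the drift $W$ during $[t-1,t]$ costs relative entropy $\int_{t-1}^tEW^2/(2\nu V)=1/(2\nu)$. The resulting law is a Gaussian convolution, whose density is bounded. Therefore

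$$\mathcal H(t)\le\theta\Lambda(t)+C \tag{20}$$

once the process has run for one unit of time.

Put $\varsigma=\varrho_a'(u)/\varrho_a(u)$ and $\mathcal I=E\varsigma^2$. We use the entropy production formula [8]. For a diffusion $du=b\,dt+\sigma(t)\,dB$ with deterministic nondegenerate $\sigma$, a drift of finite energy, and finite initial entropy and variance, it states that $\mathcal I$ is locally integrable and

$$\frac d{dt}E\log\varrho(u)=-\frac{\sigma^2}2\mathcal I+E[b\varsigma].$$

Integration by parts gives $E[\varsigma\mid a]=0$ and $E[\varsigma W]=EW=1$. Together with (19), this yields

$$\dot{\mathcal H}=-\tfrac12\nu V\mathcal I+1+\theta\{\bar V-(1-\nu/2)V\}.$$

Since $E(W-\bar w)^2=V-\bar V$, the Fisher information relative to the equilibrium is

$$\mathcal J=E\{\varsigma-\theta(W-\bar w)\}^2=\mathcal I-2\theta+\theta^2(V-\bar V).$$

Substituting $\theta\nu\bar V/2=1-\nu/2$, we find

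$$-\dot{\mathcal H}=\frac{\nu\bar V}2\mathcal J+\frac\nu2\{(V-\bar V)\mathcal I-1\}\ge\frac{\nu\bar V}2\mathcal J. \tag{21}$$

The last step is the Cauchy–Schwarz inequality applied to $E[\varsigma(W-\bar w)]=1$.

**A.2. Proofs for Section 4.1.**

PROOF OF LEMMA 4.1. Given continuous $K_a$ and $\sigma$, the equation $d\xi=e^{K_a-\xi}dt+\sigma\,dB$ is solved by (4). Its solution satisfies $\xi_t\ge\int_0^t\sigma\,dB$, which bounds all moments of $e^{-\xi_t}$.

The drift is decreasing in $\xi$. For two bounded sets of coefficients, Itô's formula and Gronwall's inequality therefore give

$$E(\xi_t-\tilde\xi_t)^2\le C\int_0^t\big(\max_a|K_a-\tilde K_a|^2+|\sigma-\tilde\sigma|^2\big)$$

on bounded intervals. The coefficients recomputed from (1) are locally Lipschitz functions of $E[e^{-\xi}\mid a]$ and $E[e^{-2\xi}\mid a]$. By the Cauchy–Schwarz inequality, these are Lipschitz in the $L_2$ distance between the solutions. Picard iteration gives a unique local solution of (2).

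By (19), $\int_0^tV\le C(1+t)$. Also $E[\xi_t\mid a]\le t/\pi_a$. These inequalities bound the moments of $e^{-\xi_t}$ above and below on bounded intervals. The solution is therefore global.

By (20) and (21), $\mathcal H$ is bounded on $[1,\infty)$ and $\int_1^\infty\mathcal J<\infty$. Under the equilibrium, $|u|$ has an exponential moment, so the entropy inequality gives $\sup_tE|u_t|<\infty$. By (19), $\int_{t-1}^tV$ is then bounded. Since $K_a=E[\xi\mid a]-E[u\mid a]$, the oscillation of $K_a$ over unit intervals is bounded too.

Now (5) bounds all positive moments of $W_t$, uniformly in $t$. Moreover, $E[W_t\mid a]\ge\exp(-E[u_t\mid a])\ge c$. Thus $\mathbf m(t)$ stays in a compact subset of the positive orthant.

For smooth compactly supported $\chi$, consider

$$E[\chi'(u_t)+\theta(W_t-\bar w_a)\chi(u_t)\mid a].$$

Integration by parts bounds its absolute value by $C\sqrt{\mathcal J(t)}$, so it is square integrable in $t$. It is also Lipschitz in $t$, by (18). Hence it tends to zero.

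Every weak limit $\varrho$ of the laws of $u_t$ on type $a$ therefore satisfies $\varrho'=\theta(e^{-u}-\bar w_a)\varrho$ in the sense of distributions. This identifies it as the equilibrium. The moments converge by uniform integrability. □

PROOF OF LEMMA 4.2. Let $\mathbf m(t)$ belong to the exact solution. Choose $r_0>0$ so small that the closed $r_0$-neighborhood of its range is a compact subset of the positive orthant, and that $\Gamma_a\ge\bar w_a/2$ within distance $2r_0$ of $\mathbf m_\infty$. Choose $t_0$ so that $|\mathbf m(t)-\mathbf m_\infty|\le r_0$ for $t\ge t_0$.

Consider an $\varepsilon$-solution with small $\varepsilon$. Stop it at the first time that its moment vector is at distance $r_0$ from $\mathbf m(t)$. Until then, the stated bounds on $E[W\mid a]$ and $\dot K_a$ hold. On each type,

$$\frac d{dt}EW^r=\big(r\dot K_a+r^2\sigma^2/2\big)EW^r-r\lambda_aEW^{r+1}.$$

For $r>0$ we have $EW^{r+1}\ge(EW^r)^{1+1/r}$, so $EW^r$ is bounded. For $r=-s_0$ with $s_0$ small, the first coefficient is at most $-c$ after time $t_0$, and the last term is bounded. So $EW^{-s_0}$ is bounded as well. It also follows that the moment vector is uniformly Lipschitz in $t$.

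Now take $\varepsilon_n$-solutions with $\varepsilon_n\to0$, and times $T_n$ no later than their stopping times.

Suppose that $T_n$ is bounded. Along a subsequence, the coefficients converge uniformly. By (4) and the moment bounds, the limit solves (2), and by uniqueness it is the exact solution.

Suppose that $T_n\to\infty$, and shift time by $T_n$. Along a subsequence, the coefficients converge locally uniformly on $(-\infty,0]$, and the laws of $u$ converge at each negative integer. By (4), the limit solves (18) on $(-\infty,0]$, and it inherits the moment bounds.

By (20), the entropy $\mathcal H$ of this limit is bounded. By (21), $\mathcal J\to0$ along some sequence of times tending to $-\infty$. The equilibrium densities of $u$ are log-concave. The HWI inequality [16] therefore bounds the relative entropy on each type by the quadratic Wasserstein distance times the square root of the relative Fisher information. Since $Eu^2$ is bounded, $\mathcal H\le C\sqrt{\mathcal J}$. As $\mathcal H$ is nonnegative and nonincreasing, it vanishes identically. The limit is thus the equilibrium.

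In both cases, the distance between the moment vector at $T_n$ and $\mathbf m(T_n)$ tends to zero. Hence, for some $\varepsilon_0$, no $\varepsilon_0$-solution is ever stopped. This proves the uniform bounds, and the two cases above prove the convergence statements. □
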